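# Spontaneous U-Turns in Directional Bounded-Confidence Vicsek Flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the local flocking guarantees for Jond's directional bounded-confidence Vicsek model break down before the heading spread reaches the confidence threshold. We treat the noise-free planar model with relaxation constant $\lambda<1/2$, tangential threshold $\epsilon_t\le1$, and a sufficiently large interaction radius. For every $n\ge3$, we construct an open set of initial states with heading diameter below $\epsilon_t$ from which the flock forms two nearly antipodal camps and then realigns, without losing an edge. With camps of sizes $m<M$, the common heading rotates by an angle that tends to $2\pi m/(M-m)$ as $\epsilon_t\to0$. Four almost parallel agents can therefore agree on almost the opposite direction. With a finite radius, the same motion causes permanent polarization despite an initial contact margin proportional to $n$. For two equal, widely separated point camps with any diameter in $(\epsilon_t,2)$ and unlimited range, we derive a two-term asymptotic formula for the limit heading, which shows that every direction is attained.

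## I. Introduction

Alignment rules allow mobile agents to choose a common direction without a leader. Such a rule is expected to bring the headings together, and also to select a compromise among the initial headings. In the Vicsek model [1], [2] and its scalar bounded-confidence variants [3], the second property is automatic: headings that start in an arc shorter than a half circle never leave it.

Matrix weights treat the components of a disagreement differently [4], [5]. Jond [6] recently introduced a Vicsek model that gates the radial and tangential components of each relative heading separately in the line-of-sight (LOS) frame. On a complete graph, and for initial diameters below a bound smaller than half of either threshold, [6] proves geometric contraction. It also certifies edge preservation from a contact margin independent of the population. Its counterexample starts from exactly antipodal collinear camps, and it proposes Lyapunov functionals as a route to larger spreads. In the companion Cucker–Smale model [7], the mean velocity is conserved and the velocity variance never increases.

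Collective rotation is known to arise from nonreciprocal couplings [8] and directed graphs [9]. Reversals under an external field have been simulated for another interaction acting along the LOS [10]. The complete-graph model of [6] has none of these ingredients, and its edge blocks are symmetric and positive semidefinite. Although [6] notes that normalization breaks conservation of the mean heading, it does not quantify the effect.

In this paper, we show that the effect can reverse a nearly aligned flock. When the tangential gate is closed, the radial channel holds two camps at headings that are mirror images across their LOS. These headings rotate the LOS, and the headings follow it. The main difficulty is to prove that the exact discrete dynamics enter this regime from inside the confidence bound and later leave it, since the gate is degenerate at both transitions.

The mirror geometry itself is classical. It is the bicycle correspondence between curves [11], which pairs a straight line with Euler's soliton [12]. Salahshour [13] identifies a coupling that locks the sum of two headings to the LOS. Our proofs use the standard method of adiabatic invariants, with all estimates derived below. To our knowledge, the resulting turning laws are new.

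There are three contributions, all for zero noise, $\lambda<1/2$, $\epsilon_t\le1$, and a large interaction radius. First, Theorem 1 gives open sets of states with diameter below $\epsilon_t$ that reach diameter almost $2$ and then flock after a rotation determined, up to about $\epsilon_t/2$, by the threshold and camp sizes. When $\epsilon_t$ is the smaller threshold, Proposition 1 excludes this behavior below diameter $\epsilon_t-\epsilon_t^2/7$. Second, Theorem 2 shows that at such spreads, a contact margin guaranteeing edge preservation must grow at least linearly in $n$. Third, Theorem 3 shows that two agents with a fixed diameter just above $\epsilon_t$ can agree on any direction, depending only on their initial distance.

Section II states the model and its two-camp reduction. Section III contains the results and proofs. Section IV evaluates the formulas for the gains and thresholds used in [6], and Section V concludes.

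## II. Directional Vicsek Model

### A. State Space and Update Rule

Agent $i\in\{1,\dots,n\}$ has position $\mathbf p_i\in\mathbb R^2$ and heading $\mathbf u_i=(\cos\theta_i,\sin\theta_i)$. Lengths are measured in units of the step length $v_0\Delta t$. Let $\mathbf w_{ij}=\mathbf u_j-\mathbf u_i$, and let $\mathbf P^r_{ij}$ and $\mathbf P^t_{ij}$ be the orthogonal projections along and across $\mathbf p_j-\mathbf p_i$. The gate and edge blocks of [6] are

$$
h_\epsilon(v)=\big[\max\{0,1-v^2/\epsilon^2\}\big]^2,
$$

$$
\mathbf B_{ij}=h_{\epsilon_r}(\|\mathbf P^r_{ij}\mathbf w_{ij}\|)\,\mathbf P^r_{ij}+h_{\epsilon_t}(\|\mathbf P^t_{ij}\mathbf w_{ij}\|)\,\mathbf P^t_{ij}.
$$

At coincident positions, $\mathbf B_{ij}=h_{\epsilon_{\min}}(\|\mathbf w_{ij}\|)\mathbf I$, where $\epsilon_{\min}=\min(\epsilon_r,\epsilon_t)$. Let $\mathcal V_i$ be the set of other agents at distance at most $R$ from agent $i$. With $+$ denoting the next step, the noise-free update is

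$$
\mathbf y_i=\mathbf u_i+\frac{\lambda}{1+|\mathcal V_i|}\sum_{j\in\mathcal V_i}\mathbf B_{ij}\mathbf w_{ij},\qquad
\mathbf u_i^+=\frac{\mathbf y_i}{\|\mathbf y_i\|},\qquad
\mathbf p_i^+=\mathbf p_i+\mathbf u_i^+. \tag{1}
$$

Throughout,

$$
0<\lambda<\tfrac12,\qquad \epsilon_r>0,\qquad 0<\epsilon_t\le1,\qquad \zeta=\arcsin(\epsilon_t/2).
$$

The heading diameter, spatial diameter, and order parameter at step $k$ are

$$
\Delta_k=\max_{i,j}\|\mathbf w_{ij}^k\|,\qquad X_k=\max_{i,j}\|\mathbf p_i^k-\mathbf p_j^k\|,\qquad P_k=\Big\|\frac1n\sum_i\mathbf u_i^k\Big\|.
$$

Since $\|\mathbf y_i-\mathbf u_i\|\le\lambda\Delta_k<1$, one step turns a heading by at most $\arcsin(\lambda\Delta_k)$. This is less than $\pi/2$ and at most $\Delta_k$. We regard $\theta_i^k$ as the real number obtained by accumulating these turns.

A trajectory *flocks* if $\sum_k\Delta_k<\infty$. Its angles and relative positions then converge, and its limit headings agree. A trajectory is *regular* if coincident agents always have equal headings.

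### B. Two-Camp Reduction

Let $R=\infty$. In a *two-camp state*, $m\ge1$ agents share the state $(\mathbf p_1,\theta_1)$, and $M=n-m\ge1$ agents share $(\mathbf p_2,\theta_2)$. Rule (1) preserves this form. Set

$$
\kappa=\frac{M-m}{n},\qquad \alpha=\frac{\lambda(1+\kappa)}2,\qquad \beta=\frac{\lambda(1-\kappa)}2,
$$

and introduce coordinates $(\rho,\gamma,z,x)$ by

$$
\mathbf p_1-\mathbf p_2=\rho(\cos\gamma,\sin\gamma),\qquad \theta_1=\gamma+z-x,\qquad \theta_2=\gamma-z-x.
$$

Thus $z$ is half the heading gap, and $x=0$ means that the headings are mirror images across the LOS. Moreover,

$$
\Delta=2|\sin z|,\qquad P^2=\cos^2z+\kappa^2\sin^2z. \tag{2}
$$

In the LOS frame, $\mathbf u_1-\mathbf u_2=2\sin z\,(\sin x,\cos x)$. Writing $\phi_\epsilon(v)=v\,h_\epsilon(|v|)$, its gated components are

$$
f=\phi_{\epsilon_r}(2\sin z\sin x),\qquad g=\phi_{\epsilon_t}(2\sin z\cos x).
$$

The proposals are $\mathbf u_1-\alpha(f,g)$ and $\mathbf u_2+\beta(f,g)$. The camps therefore turn by

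$$
\begin{aligned}
\tau_1&=\arctan\frac{\alpha[f\sin(z-x)-g\cos(z-x)]}{1-\alpha[f\cos(z-x)+g\sin(z-x)]},\\
\tau_2&=\arctan\frac{\beta[f\sin(z+x)+g\cos(z+x)]}{1+\beta[f\cos(z+x)-g\sin(z+x)]}.
\end{aligned}\tag{3}
$$

Write $\delta Y=Y^+-Y$ for any quantity $Y$, and put $\tilde x=x-(\tau_1+\tau_2)/2$. For $\rho>2$, the exact reduced map is

$$
\begin{aligned}
\delta z&=\tfrac12(\tau_1-\tau_2), &
\delta\gamma&=\arctan\frac{2\sin z^+\cos\tilde x}{\rho+2\sin z^+\sin\tilde x},\\
x^+&=\tilde x+\delta\gamma, &
(\rho^+)^2&=\rho^2+4\rho\sin z^+\sin\tilde x+4\sin^2z^+.
\end{aligned}\tag{4}
$$

We abbreviate $s=\sin z$, $c=\cos z$, and $q=1/\rho$.

## III. Analysis

We first show that headings cannot leave their initial arc until the spread is close to a threshold. We then show how to pass from two-camp trajectories to open sets. The subsections treat the final alignment, unequal camps, and equal camps in turn.

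**Proposition 1 (Arc Invariance).** *For any $n$ and $R$, if $\Delta_0\le\epsilon_{\min}-\epsilon_{\min}^2/7$, then all headings remain in the shortest arc containing the initial headings.*

*Proof.* Since $\Delta_0<1$, this arc has chord $\Delta_0$, so it suffices to treat one step. The proposal $\mathbf y_i$ is an average of $\mathbf u_i$ and the vectors $\mathbf u_i+\lambda\mathbf B_{ij}\mathbf w_{ij}$. We show that each such vector lies in the cone spanned by $\mathbf u_i$ and $\mathbf u_j$.

By reflection, assume that $\mathbf u_j$ lies at angle $2\psi\in(0,\pi/3]$ counterclockwise from $\mathbf u_i$. Drop the indices on $\mathbf B$ and $\mathbf w$. The spectrum of $\mathbf B$ lies in $[b,1]$, where $b=h_{\epsilon_{\min}}(\|\mathbf w\|)$, and

$$
\sqrt b\ge1-(1-\epsilon_{\min}/7)^2\ge\tfrac27\|\mathbf w\|\ge\frac{\|\mathbf w\|}{2+2\cos\psi}=\tan\frac\psi2 .
$$

Let $\perp$ denote counterclockwise rotation by $\pi/2$. From $\|\mathbf B-\frac{1+b}2\mathbf I\|\le\frac{1-b}2$ we obtain

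$$
\mathbf u_i^\perp\cdot\mathbf B\mathbf w\ge\tfrac12\|\mathbf w\|\,[(1+b)\cos\psi-(1-b)]\ge0 .
$$

Also, $-\mathbf u_j^\perp\cdot(\mathbf u_i+\lambda\mathbf B\mathbf w)\ge\|\mathbf w\|(\cos\psi-\lambda)\ge0$. These two inequalities define the cone. ∎

**Proposition 2 (Robustness of Flocking Trajectories).** *Let $R=\infty$.*

1. *There is $\bar\Delta>0$, independent of $n$, such that $\Delta_0\le\bar\Delta$ implies $\sum_k\Delta_k\le2\Delta_0/\lambda$.*
2. *If a regular trajectory flocks, then all nearby initial states flock. As the perturbation tends to zero, their angles and relative positions converge to the unperturbed ones uniformly in $k$.*
3. *If, in addition, $\|\mathbf B_{ij}\mathbf w_{ij}\|\le1$ along that trajectory, then almost every nearby initial state has pairwise distinct positions at all times.*

*Proof.* Part 1 follows the proof of [6, Theorem 1]. The bound $\|\mathbf B_{ij}-\mathbf I\|\le2\Delta^2/\epsilon_{\min}^2$ holds also at coincidence. Hence $\mathbf y_i=(1-\lambda)\mathbf u_i+\frac\lambda n\sum_j\mathbf u_j+O(\Delta^3)$ and $\|\mathbf y_i\|\ge1-O(\Delta^2)$. For small $\Delta$, this gives $\Delta^+\le(1-\lambda/2)\Delta$.

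For part 2, the bound $\|\mathbf B_{ij}\mathbf w_{ij}\|\le\|\mathbf w_{ij}\|$ shows that (1) is continuous at every state of a regular trajectory. Use continuity up to a time when $\Delta_k$ is as small as desired, and use part 1 afterward.

For part 3, nearby trajectories satisfy $\|\mathbf B_{ij}\mathbf w_{ij}\|\le3/2$ at all times. Their turning angles thus obey $|\sin\tau_i|\le3/4$ and $\cos\tau_i>1/2$. At such a state with distinct positions, (1) is $C^1$. Fix the positions and vary the angles. The derivative of $\mathbf w_{ij}\mapsto\mathbf B_{ij}\mathbf w_{ij}$ is a symmetric matrix, unchanged when $i$ and $j$ are exchanged. Its norm is at most $1$ because $|\phi_\epsilon'|\le1$.

Consequently, the linear map $d\mathbf u\mapsto d\mathbf y-d\mathbf u$ is symmetric, and its quadratic form is bounded in absolute value by

$$
\frac\lambda n\sum_{i<j}\|d\mathbf u_i-d\mathbf u_j\|^2\le\lambda\|d\mathbf u\|^2 .
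$$

Hence $\|d\mathbf y-d\mathbf u\|\le\lambda\|d\mathbf u\|$. If the new angles have zero variation, then $d\mathbf y_i$ is parallel to $\mathbf y_i$. Since $d\mathbf u_i\perp\mathbf u_i$, it follows that $\|d\mathbf y_i-d\mathbf u_i\|\ge\cos\tau_i\,\|d\mathbf u_i\|$. As $\lambda<1/2$, this forces $d\mathbf u=0$.

The position update is a diffeomorphism, so (1) is a local diffeomorphism at these states. Local diffeomorphisms pull null sets back to null sets. The nearby initial states whose first coincidence occurs at step $k$ therefore form a null set for each $k$. ∎

### A. Capture Along the Line of Sight

**Proposition 3 (Capture).** *Let $R=\infty$, and fix the camp sizes, $N\in(0,\zeta)$, and $\eta>0$. Consider two-camp states whose headings lie within angle $N$ of $\mathbf d$, where $\mathbf d$ is one of $\pm(\cos\gamma_0,\sin\gamma_0)$. For all sufficiently large $\rho_0$, the trajectory is regular and flocks, its headings stay within angle $N+\eta$ of $\mathbf d$, and $|\rho_k-\rho_0|$ is bounded independently of $\rho_0$.*

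*If also $\kappa=0$ and $|x_0|$ is sufficiently small, the limit heading is within angle $\eta$ of $\mathbf d$. All bounds are uniform over these states.*

*Proof.* First freeze the LOS along $\mathbf d$, and use $\mathbf d$ as the first coordinate axis. Let $N'\le N$ be the larger of the two angles from $\mathbf d$. Each coordinate of a proposal is a convex combination of the corresponding coordinates of $\mathbf u_1$ and $\mathbf u_2$. The second coordinates differ by at most $2\sin N<\epsilon_t$, so both weights in that combination are positive.

Unless the headings agree, each proposal therefore has first coordinate at least $\cos N'$ and second coordinate of modulus strictly less than $\sin N'$. Thus $N'$ strictly decreases away from consensus. By LaSalle's principle on the compact square of admissible angles, every frozen orbit has $\Delta_k\to0$.

Put $\omega=\min\{\bar\Delta,\lambda\eta/8\}$. By compactness, there is $K$ such that every frozen orbit has diameter below $\omega/2$ at some step $k\le K$. During $K$ steps, the true LOS turns by $O(K/\rho_0)$. For large $\rho_0$, the true angles are therefore within $\omega/4$ of the frozen ones, and the true diameter falls below $\omega$. Proposition 2 bounds all later turning and relative displacement by $\eta/4$. In particular, $|\rho_k-\rho_0|\le2K+\eta$, which also gives regularity.

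If $\kappa=0$, the frozen map preserves mirror symmetry about $\mathbf d$. For small $|x_0|$, make the same comparison with the symmetric frozen orbit. This proves the last claim. ∎

### B. Slow Passage for Unequal Camps

Fix $m<M$, so that $0<\kappa<1$, and define the increasing function

$$
D(z)=\frac1\kappa\left[\frac2\lambda\ln\frac{\tan(z/2)}{\tan(\zeta/2)}+\cos z-\cos\zeta\right],\qquad 0<z<\pi .
$$

Below, $C$ and the implied constants depend only on $\lambda,\epsilon_r,\epsilon_t,\kappa$.

**Proposition 4 (Slow Passage).** *Let $R=\infty$, let $\sigma>0$ be sufficiently small, and let $L\ge\sigma^{-2}$. Start from*

$$
z_0=\zeta-\kappa\sigma/2,\qquad x_0=\gamma_0=\sigma,\qquad \rho_0=L. \tag{5}
$$

*Then the first time $T$ with $z_T>\pi-\zeta+\sigma$ is finite, and $|x_T|\le\sigma/4$. Before $T$, the quantities $x$, $f$, $g$, $\delta z$, and $\delta\rho$ are $O(\sigma)$. For $0\le k\le T$,*

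$$
\gamma_k=\frac{z_k-\zeta}{\kappa}+O(\sigma),\qquad \rho_k=L+D(z_k)+O(\sigma), \tag{6}
$$

$$
\ln\tan\frac{z_k}2=\ln\tan\frac\zeta2+\frac{2\kappa k}{L}+O(\sigma). \tag{7}
$$

*Proof.* The proof has four steps.

*Step 1: Expansion.* Let $z\in[\zeta/2,\pi-\zeta/2]$, and treat $g\ge0$ as an independent variable. The increments in (3)–(4) are smooth in $(z,x,g,q)$ near $x=g=q=0$. With $E=x^2+g^2+q^2$, we have $\tau_1=\alpha(2s^2x-cg)+O(E)$ and $\tau_2=\beta(2s^2x+cg)+O(E)$. Hence

$$
\begin{aligned}
\delta z&=\kappa\lambda s^2x-\tfrac\lambda2cg+O(E),\\
\delta x&=-\lambda s^2x+2sq+\tfrac{\kappa\lambda}2cg+O(E),\\
\delta\gamma&=2sq+O(E),\\
\delta\rho&=2s(1-\lambda s^2)x+2s^2q+O(g+E).
\end{aligned}\tag{8}
$$

The term linear in $x$ cancels in the variable $\xi=z+\kappa x$:

$$
\delta\xi=2\kappa sq-\tfrac\lambda2(1-\kappa^2)cg+O(E). \tag{9}
$$

Put $\nu=1-\frac\lambda2\sin^2(\zeta/2)<1$. For small $x,g,q$,

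$$
|x^+|\le\nu|x|+C(g+q). \tag{10}
$$

By convexity, $(x^+)^2\le\nu x^2+C(g+q)^2$. Over any time interval on which these expansions hold, summation gives

$$
\sum_{l=j}^{k-1}E_l\le Cx_j^2+C\sum_{l=j}^{k-1}(g_l+q_l)^2. \tag{11}
$$

Finally, $\phi_{\epsilon_t}$ vanishes to second order at $\epsilon_t$. Thus $g=O(\sigma^2)$ whenever $x=O(\sigma)$ and $z$ is within $O(\sigma)$ of $\zeta$ or $\pi-\zeta$.

*Step 2: Closing the Gate.* Fix $K$ with $\nu^K\le1/8$. Induction over these finitely many steps gives $x_k=O(\sigma)$, $z_k=\zeta+O(\sigma)$, and $g_k+q_k=O(\sigma^2)$ for $k\le K$. By (9) and (10),

$$
|x_K|\le\sigma/8+O(\sigma^2),\qquad \xi_K=\zeta+\kappa\sigma/2+O(\sigma^2). \tag{12}
$$

*Step 3: Bootstrap.* We claim that for $K\le k\le T$,

$$
|x_k|\le\sigma/4,\qquad z_k\ge\zeta+\kappa\sigma/8,\qquad L/2\le\rho_k\le2L. \tag{13}
$$

This holds at $K$ by (12). Suppose that it holds for $K\le l<k$, where $k\le T$.

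If $z_l\le\pi-\zeta-\sigma$, then $\sin z_l\cos x_l>\sin\zeta$, so $g_l=0$. Otherwise $z_l$ is within $\sigma$ of $\pi-\zeta$, so $g_l=O(\sigma^2)$ and $\cos z_l\le-1/2$. In both cases $-g_l\cos z_l\ge g_l/2$.

Now sum (9), apply (11), and absorb the quadratic terms using $g_l+q_l=O(\sigma^2)$. For some constant $c_0>0$,

$$
\xi_k-\xi_j\ge c_0\sum_{l=j}^{k-1}(g_l+q_l)-C\sigma^2,\qquad K\le j\le k. \tag{14}
$$

By (10), $|x_k|\le\nu\sigma/4+O(\sigma^2)\le\sigma/4$. By (12) and (14),

$$
z_k=\xi_k-\kappa x_k\ge\zeta+\kappa\sigma/4-O(\sigma^2).
$$

Since $\xi_k\le\pi$, (14) also gives $\sum_{l<k}(g_l+q_l)=O(1)$. Then (10) gives $\sum_{l<k}|x_l|=O(1)$, and (8) gives $\rho_k=L+O(1)$. This proves (13). As $q_l\ge1/(2L)$, it also proves $T=O(L)$. The stated $O(\sigma)$ bounds follow from (8).

*Step 4: Adiabatic Invariants.* Let $T_1$ be the first time with $z>\pi-\zeta-\sigma$. We have $g_l=0$ for $K\le l<T_1$, and $\xi_T-\xi_{T_1}=O(\sigma)$. Apply (14) on $[T_1,T]$, and then (11) on $[0,T]$, to obtain

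$$
\sum_{l<T}(g_l+E_l)=O(\sigma). \tag{15}
$$

Put $H(z)=2(1-\lambda s^2)/(\lambda s)$. Up to errors $O(g+E)$, equations (8) and (9) give

$$
\delta\xi=\kappa\,\delta\gamma,\qquad
\delta\big(\rho+H(z)x\big)=\Big(\frac4\lambda-2s^2\Big)q=\delta\big(D(\xi)\big),\qquad
\delta\ln\tan\frac\xi2=2\kappa q .
$$

Sum these relations using (15), $\xi=z+O(\sigma)$, $q=1/L+O(L^{-2})$, and $T=O(L)$. This yields (6) and (7). ∎

### C. U-Turns and Permanent Polarization

**Theorem 1 (Turning Law).** *Let $n=m+M$ with $1\le m<M$, and put*

$$
\Theta_\kappa=\frac{\pi-2\zeta}{\kappa}-\pi=\frac{2\pi m}{M-m}-\frac{2\zeta}{\kappa}.
$$

*For every $\eta>0$ and all sufficiently large $R\le\infty$, there is a nonempty open set of initial states with all $\theta_i^0\in(-\zeta,\zeta)$, and hence $\Delta_0<\epsilon_t$, for which:*

1. *The graph is complete at all times, and the trajectory flocks.*
2. *At some step, $\Delta_k>2-\eta$ and $P_k<\kappa+\eta$.*
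3. *The angles of $M$ agents converge to a number $\Theta$, and those of the other $m$ agents converge to $\Theta+2\pi$, where*
$$
|\Theta-\Theta_\kappa|<\zeta+\eta .
$$

*Almost every state in this set has pairwise distinct positions at all times.*

*Proof.* Take $R=\infty$ and the initial state (5), whose angles are $\pm z_0\in(-\zeta,\zeta)$. By Proposition 4, $z$ passes within $O(\sigma)$ of $\pi/2$. For small $\sigma$, (2) then gives claim 2.

At time $T$, both $|\theta_1-(\gamma_T+\pi)|$ and $|\theta_2-(\gamma_T-\pi)|$ are at most

$$
\pi-z_T+|x_T|<\zeta-\sigma/2 .
$$

Fix $\sigma$, and take $L$ large enough to apply Proposition 3 at time $T$, with $N=\zeta-\sigma/2$ and tolerance $\sigma/2$. The trajectory flocks, and $\theta_1$ and $\theta_2$ remain within $\zeta$ of $\gamma_T+\pi$ and $\gamma_T-\pi$, respectively. By (6), $\gamma_T=(\pi-2\zeta)/\kappa+O(\sigma)$. This proves claim 3 for the two-camp trajectory.

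That trajectory is regular. It satisfies $\|\mathbf B_{ij}\mathbf w_{ij}\|=O(\sigma)$ before $T$ and $\|\mathbf w_{ij}\|\le2\sin\zeta\le1$ afterward. Proposition 2 extends claims 2 and 3 to an open neighborhood and gives the assertion about distinct positions. It also bounds $\sup_kX_k$ uniformly on this neighborhood. Every $R$ above that bound produces the same trajectories. ∎

For $(m,M)=(1,3)$, we have $\Theta_\kappa=\pi-4\zeta$. Four agents that start within $\zeta$ of east can thus agree on a heading within $5\zeta+\eta$ of west. If $\epsilon_t\le\epsilon_r$, all their initial blocks $\mathbf B_{ij}$ are positive definite.

**Remark 1 (Shape of the Turn).** Measure time and length in units of $L$, and let $\sigma\to0$. By (6) and (7), the limiting motion obeys $\dot z=2\kappa\sin z$ and $\dot\gamma=2\sin z$. The camps remain a unit distance apart and follow arcs of curvature

$$
2(1\pm\kappa)\operatorname{sech}\big(2\kappa(t-t_0)\big).
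$$

As $\kappa\to1$, these become arcs of the Euler soliton and the straight line paired in [12].

The bootstrap condition of [6] preserves all edges once $R-X_0$ exceeds a margin independent of $n$. No such margin exists for all spreads below $\epsilon_t$.

**Theorem 2 (Polarization Despite a Large Margin).** *Let $1\le m<M$ and $\eta>0$. For every sufficiently large finite $R$, there is a nonempty open set of initial states with a complete graph, $\Delta_0<\epsilon_t$, and*

$$
R-X_0>D(\pi/2)-\eta=\frac1\kappa\Big[\frac2\lambda\ln\cot\frac\zeta2-\cos\zeta\Big]-\eta,
$$

*whose graph splits permanently into cliques of sizes $m$ and $M$. Each clique flocks, and*

$$
\lim_k\Delta_k>2-\eta,\qquad \lim_kP_k<\kappa+\eta .
$$

*For every $n\ge3$, the choice $M-m\in\{1,2\}$ gives $\kappa\le2/n$ and $D(\pi/2)>2n$.*

*Proof.* Put $L=R-D(\pi/2)$, and consider the unlimited-range trajectory from (5). By (6), for small $\sigma$ there is a first time $k_*<T$ with $\rho_{k_*}\ge R$, and $z_{k_*}=\pi/2+O(\sigma)$.

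At that time, let $\mathbf e=(\cos\gamma,\sin\gamma)$ and $A=\mathbf e\cdot(\mathbf u_1-\mathbf u_2)=O(\sigma)$. The position update gives $\rho_{k_*-1}\ge\rho_{k_*}-A$, so $A>0$. Also, $g=0$ and $0\le f\le A$. Since $\lambda<1/2$, for small $\sigma$ we have

$$
A'=A-2\arcsin(\lambda A)>0 .
$$

Now perturb the initial state and use radius $R$. Write $o(1)$ for terms that vanish with the perturbation. The graph is complete before $k_*$, so the state at $k_*$ changes by $o(1)$. Whichever cross-camp edges are present then, $\|\mathbf y_i-\mathbf u_i\|\le\lambda A+o(1)$.

At time $k_*+1$, each camp therefore lies in an arc of half-width $\arcsin(\lambda A)+o(1)$ about its unperturbed heading at $k_*$. For $i$ in the first camp and $j$ in the second,

$$
\mathbf e\cdot(\mathbf u_i-\mathbf u_j)\ge A'-o(1)>0,\qquad \mathbf e\cdot(\mathbf p_i-\mathbf p_j)\ge R+A'-o(1)>R .
$$

While the camps are disconnected, Proposition 1 keeps each one in its arc. Both inequalities thus persist by induction. By part 1 of Proposition 2, each camp retains spatial diameter $O(\sigma)+o(1)<R$ and flocks. The limits follow from (2).

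Finally, the bracket in the statement exceeds $4\ln\cot(\pi/12)-1>4$, which gives the last claim. ∎

### D. Equal Camps and Arbitrary Limit Headings

The angle $\Theta_\kappa$ diverges as $\kappa\to0$. For equal camps, the first-order drift of the heading gap vanishes, and the total rotation is instead determined by the initial distance. Let $\Omega$ solve the linear equation

$$
\Omega'(z)=\frac{\lambda\sin^2z+(2-\lambda\sin^2z)\,\Omega(z)\sin z}{2\cos z\,(1-\lambda\sin^2z)},\qquad \Omega(\zeta)=0, \tag{16}
$$

on $(0,\pi/2)$. Both coefficients are positive, so $\Omega(z)>0$ for $z>\zeta$.

**Theorem 3 (Rotation of Equal Camps).** *Let $m=M\ge1$, $R=\infty$, and $z_0\in(\zeta,\pi/2)$. Place the camps at $(L,0)$ and $(0,0)$, with angles $z_0$ and $-z_0$. For all sufficiently large $L$, the trajectory flocks and the camps never meet. The common limit angle $\Theta(L)$ is continuous for these $L$, and*

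$$
\Theta(L)=\Omega(z_0)\,L+\frac{\pi\tan^2\zeta}{4\sqrt{1-\lambda\sin^2\zeta}}+o(1)\qquad(L\to\infty). \tag{17}
$$

*In particular, every direction is the limit heading for arbitrarily large values of $L$. If $L=\Lambda Y$, where $Y>0$ is a random variable with a density, the limit heading converges in distribution to the uniform law on the circle as $\Lambda\to\infty$.*

*Proof.* Fix a small $\sigma>0$, take $L\ge\sigma^{-2}$, and let $T$ be the first time with $z<\zeta-\sigma$. Constants may now depend on $z_0$. The proof has four steps.

*Step 1: Second-Order Expansion.* Regard $\tau_1$ in (3) as a function $\tau(z,x,g)$. Since $\alpha=\beta=\lambda/2$, we have $\tau_2=-\tau(z,-x,g)$. Direct expansion gives

$$
\tau(z,x,0)=\lambda s^2x-\lambda sc(1-\lambda s^2)x^2+O(|x|^3),\qquad \tau(z,0,g)=-\tfrac\lambda2cg+O(g^2).
$$

The even part of $\tau$ in $x$ is $\delta z$, and its odd part is $x-\tilde x$. In particular, $\tilde x=x\,[1-\lambda s^2+O(x^2+g)]$.

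Put $v=\rho x$. For $z\in[\zeta/2,z_0]$ and bounded $v$, (4) becomes

$$
\begin{aligned}
\delta z&=-\big[\lambda sc(1-\lambda s^2)v^2q^2+\tfrac\lambda2cg\big]\big[1+O(g+q^2)\big],\\
\delta\rho&=q\big[2s(1-\lambda s^2)v+2s^2+O(g+q^2)\big],\\
\delta\gamma&=q\big[2s+O(g+q^2)\big],\\
v^+&=(1-\lambda s^2)v+2s+O(g+q^2).
\end{aligned}\tag{18}
$$

Start from $v_0=0$. Induction in (18) shows that before $T$, the distance $\rho$ increases, $z$ does not increase, and $g=O(\sigma^2)$. It also gives

$$
\sin(\zeta/2)\le v_k\le\frac{3}{\lambda\sin^2(\zeta/2)},\qquad 1\le k\le T .
$$

Hence, for $1\le k<T$,

$$
q^2\le C|\delta z|,\qquad 0\le\delta\ln\rho\le C|\delta z| . \tag{19}
$$

It follows that $L\le\rho\le CL$ up to time $T$, and that $T=O(L^2)$. Finally, the deviation $\hat v=v-2/(\lambda s)$ satisfies

$$
\hat v^+=(1-\lambda s^2)\hat v+O(g+L^{-2}). \tag{20}
$$

*Step 2: Rotation With the Gate Closed.* Let $T_1$ be the first time with $g>0$, that is, with $\sin z\cos x<\sin\zeta$. Before $T_1$, we have $\delta z=O(L^{-2})$. Since $x=O(1/L)$, it follows that $z_{T_1}=\zeta+O(L^{-2})$ and $L^2/C\le T_1<T$.

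Let $r_k=\nu^k+L^{-2}$, with $\nu$ as in (10). By (20), $\hat v_k=O(r_k)$ for $k\le T_1$. Define

$$
\mu(z)=\frac{4c(1-\lambda s^2)}{\lambda s},\qquad \chi(z)=\frac4\lambda-2s^2 .
$$

For $k<T_1$, (18) reduces to

$$
\delta z=-q^2[\mu+O(r_k)],\qquad \delta\rho=q[\chi+O(r_k)],\qquad \delta\gamma=q[2s+O(r_k)].
$$

Equation (16) says that $\mu\Omega'=2s+\chi\Omega$. Therefore $\delta\big(\gamma+\rho\,\Omega(z)\big)=O(r_k/L)$. Summing over $O(L^2)$ steps, and using $\Omega(z_{T_1})=O(L^{-2})$, gives

$$
\gamma_{T_1}=\Omega(z_0)L+O(1/L). \tag{21}
$$

*Step 3: Reopening the Gate.* For $T_1\le k<T$, put $t=\zeta-z$ and $\bar q=1/\rho_{T_1}$. By (19) and (20), $q=\bar q\,[1+O(\sigma)]$ and $\hat v=O(\sigma^2)$. Expanding the gate at its threshold gives

$$
g=\frac{8\cos^2\zeta}{\sin\zeta}\,t^2\,[1+O(\sigma)]+O(\sigma L^{-2}).
$$

With $\mu_0=\mu(\zeta)$ and $\mu_1=4\lambda\cos^3\zeta/\sin\zeta$, it follows that

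$$
\delta t=[1+O(\sigma)]\,(\mu_0\bar q^{\,2}+\mu_1t^2).
$$

Set $\vartheta=\arctan\big(t\sqrt{\mu_1/\mu_0}\,/\bar q\big)$. Over one step, $\mu_0\bar q^{\,2}+\mu_1t^2$ changes by a factor $1+O(\sigma)$. The mean value theorem and (18) therefore give

$$
\delta\vartheta=[1+O(\sigma)]\,\bar q\sqrt{\mu_0\mu_1},\qquad \delta\gamma=[1+O(\sigma)]\,2\bar q\sin\zeta .
$$

Moreover, $\vartheta_{T_1}=O(1/L)$ and $\vartheta_T=\pi/2-O(1/(\sigma L))$. Thus

$$
\gamma_T-\gamma_{T_1}=\frac{\pi\sin\zeta}{\sqrt{\mu_0\mu_1}}+O(\sigma)=\frac{\pi\tan^2\zeta}{4\sqrt{1-\lambda\sin^2\zeta}}+O(\sigma). \tag{22}
$$

*Step 4: Capture and Equidistribution.* At time $T$, we have $x_T=O(1/L)$ and $z_T+|x_T|\le\zeta-\sigma/2$. For large $L$, Proposition 3 shows that the trajectory flocks, the camps never meet, and $|\Theta(L)-\gamma_T|\le\sigma$. Since $\sigma$ is arbitrary, (21) and (22) prove (17).

Continuity follows from Proposition 2, and every direction is attained by the intermediate value theorem. The last claim is Poincaré's roulette argument [14]. Set $\Theta=0$ for the bounded range of $L$ not covered above, an event whose probability tends to zero. For each integer $j\ne0$, (17), dominated convergence, and the Riemann–Lebesgue lemma give

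$$
\big|\mathbb E\,e^{\mathrm ij\Theta(\Lambda Y)}\big|=\big|\mathbb E\,e^{\mathrm ij\Omega(z_0)\Lambda Y}\big|+o(1)\to0 . \qquad ∎
$$

### E. Limits on Lyapunov Functionals

The slow passage also constrains the Lyapunov approach proposed in [6].

**Proposition 5.** *Let $R=\infty$ and $n\ge3$, and let $V$ be a function of the state that is nonincreasing along every trajectory.*

1. *If $c_1\Delta^2\le V\le c_2\Delta^2$ on all states, with $c_1>0$, then $c_2/c_1\ge4/\epsilon_t^2$.*
2. *Suppose that $V$ is a continuous function of the headings alone, invariant under common rotations. Then, for each split $m<M$, it is constant on the two-camp states with $\Delta\ge\epsilon_t$.*

*Proof.* Theorem 1 gives $c_1(2-\eta)^2\le c_2\epsilon_t^2$ for every small $\eta>0$, which proves part 1.

In part 2, $V$ restricts to a continuous $\pi$-periodic function of $z$. Letting $\sigma\to0$ in Proposition 4 shows that this function is nonincreasing on $[\zeta,\pi-\zeta]$. The reflected trajectories show the same for $V(-z)=V(\pi-z)$. Hence it is constant on that interval. ∎

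## IV. Numerical Evaluation

This section evaluates the formulas above and reports no simulations. Take $n=100$, $\lambda=0.4$, and $\epsilon_r=\epsilon_t=0.85$, as in [6]. Then $\zeta\approx0.439$. The contraction theorem of [6] covers diameters up to about $0.376$, and Proposition 1 gives arc invariance up to $0.746$. The examples of Theorems 1 and 2 have $\Delta_0<0.85$ and $P_0>0.905$.

**Table I. Asymptotic quantities for 100 agents**

| $(m,M)$ | Order parameter $\kappa$ at antipodal headings | Rotation $\Theta_\kappa$ (rad) | Duration $T/L$ | Margin $D(\pi/2)$ (steps) |
|---|---|---|---|---|
| (25, 75) | 0.50 | 1.39 | 3.00 | 13.2 |
| (32, 68) | 0.36 | 3.15 | 4.17 | 18.3 |
| (40, 60) | 0.20 | 8.18 | 7.50 | 33.0 |
| (49, 51) | 0.02 | 110.04 | 75.0 | 329.8 |

The actual rotation lies within $\zeta+\eta$ of $\Theta_\kappa$. The split $(32,68)$ produces a U-turn. The split $(49,51)$ loses almost all polar order and makes about seventeen and a half revolutions before realigning. These statements require a sufficiently large separation, and we have not shown that the radius of 80 step lengths used in [6] suffices.

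## V. Discussion and Conclusion

Directional gating can destroy the compromise property of scalar alignment even when every agent initially lies inside every other agent's confidence bound. For $n\ge3$, $\epsilon_t\le\epsilon_r$, and a large radius, the onset lies between $\epsilon_t-\epsilon_t^2/7$ and $\epsilon_t$. Within this window there are open sets of states whose diameter grows almost to its maximum value $2$. Depending on the radius, the flock then realigns after a large rotation or separates permanently. The contraction estimate and the population-independent contact margin of [6] therefore cannot be extended up to the confidence threshold.

Our results assume zero noise and well-separated, tightly grouped camps, and we give no lower bound on the size of the open sets. It remains to determine how much noise and spatial extent the turning law tolerates, and whether three agents starting below the threshold can attain every limit heading.
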